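\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb R}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the universal law of learning curves
under the renormalizable condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a singular statistical model the posterior distribution need not be
asymptotically normal, yet the average losses of Bayes and Gibbs estimation
are governed by only two constants. Watanabe showed that this universal law
holds for renormalizable problems, whether or not the model contains the true
distribution. His argument uses an asymptotic expansion of Schwartz
distributions, partial integration over a gaussian process, and a series of
estimates from earlier work. In this paper, we give a short and complete proof
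that needs none of them. One elementary inequality shows that the generating
function is asymptotically a parabola, and two slopes then determine the whole
law. Besides resolution of singularities, we use only calculus and basic
probability. Four moments of the log density ratio suffice in place of six.
\end{abstract}

\section{Introduction}

A Bayes posterior is a Boltzmann distribution with a random Hamiltonian. In
neural networks, mixtures, and other models with hidden structure, the average
Hamiltonian is minimized on a set with singularities, so that the Laplace
approximation fails. Watanabe applied resolution of singularities to this
problem and found a universal law for the learning curves
\cite{NC2001,Cambridge2009,NN2010}. In \cite{Source} he extended the law to
unrealizable and singular problems that satisfy a renormalizable condition.

Although the law is simple, its proof is long. The detailed version
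\cite{Cambridge2009,NN2010}, on which \cite{Source} relies, first restricts the
posterior to a neighborhood of the optimal parameters. It then bounds an
empirical process and its gradient, expands the state density, proves
convergence in law and uniform integrability for four losses, and relates the
limits by gaussian partial integration. Later accounts
\cite{CRC2018,Survey} also rest on the state density. Bhattacharya, Pati and
Plummer \cite{BPP} gave an elementary treatment of the marginal likelihood in
normal crossing form, which is one part of the problem.

In this paper, we prove the main theorem of \cite{Source}, including the
conditions of learnability, by a shorter route. We regard the posterior as a
deterministic function of a continuous field, and bound its moments by the
supremum of that field alone. Changing the weight of one sample merely shifts
the field, so the same bound shows that the generating function is
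asymptotically quadratic. It remains to compute two slopes, which is done by a
change of variables and dominated convergence. The origins of the individual
steps are recorded in Section \ref{section:dis}.

\section{Bayes Observables}

We follow the notation of \cite{Source}. Let $X,X_1,X_2,\dots$ be independent
with density $q(x)$ on $\RR^N$. We write $E$ for the expectation over all of
them and $E_X$ for that over $X$. Fix a model $p_w(x)=p(x|w)$, measurable in
$(x,w)$, a prior density $\varphi$ on $W\subset\RR^d$, and $0<\beta<\infty$.
Let $\langle\;\rangle$ and $\mathrm{Var}$ be the mean and the variance under
the posterior, whose density is proportional to
$\varphi(w)\prod_{i=1}^np(X_i|w)^\beta$. The six observables are
\begin{align*}
B_g&=-E_X[\log\langle p(X|w)\rangle], &
B_t&=-\frac1n\sum_{i=1}^n\log\langle p(X_i|w)\rangle,\\
G_g&=-E_X[\langle\log p(X|w)\rangle], &
G_t&=-\frac1n\sum_{i=1}^n\langle\log p(X_i|w)\rangle,\\
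Y_g&=E_X[\mathrm{Var}(\log p(X|w))], &
Y_t&=\frac1n\sum_{i=1}^n\mathrm{Var}(\log p(X_i|w)).
\end{align*}
As in \cite{Source}, the loss $L(w)=-E_X[\log p(X|w)]$ is supposed to attain a
finite minimum $L_0$, and all points of the set $W_0$ of minimizers are
supposed to give the same density $p_0$. It may differ from $q$. We put
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\qquad
H_n(w)=\frac1n\sum_{i=1}^nf(X_i,w),
\]
and $K(w)=E_X[f(X,w)]=L(w)-L_0$.

\vskip3mm\noindent{\bf Definition}.
The {\it universal law} holds with constants $(\lambda,\nu)$ if, up to terms
$o(1/n)$,
\begin{align*}
E[B_g]&=L_0+\Bigl(\frac{\lambda-\nu}{\beta}+\nu\Bigr)\frac1n, &
E[B_t]&=L_0+\Bigl(\frac{\lambda-\nu}{\beta}-\nu\Bigr)\frac1n,\\
E[G_g]&=L_0+\Bigl(\frac{\lambda}{\beta}+\nu\Bigr)\frac1n, &
E[G_t]&=L_0+\Bigl(\frac{\lambda}{\beta}-\nu\Bigr)\frac1n,\\
E[Y_g]&=\frac{2\nu}{\beta n}, &
E[Y_t]&=\frac{2\nu}{\beta n}.
\end{align*}

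\section{Generating Function and Two Slopes}\label{section:gen}

The generating function of \cite{Source} gives the weight $\alpha$ to one
additional sample,
\[
F_n(\alpha)=E\Bigl[-\log\int e^{-\alpha f(X,w)-\beta nH_n(w)}\varphi(w)dw\Bigr].
\]
Suppose that $|f(x,w)|$ is bounded almost everywhere by a function of $x$ in
$L^3(q)$. Lemma \ref{lemma:div} will supply such a bound. Then we may
differentiate three times under the expectation. At $\alpha=\beta$ the
additional sample becomes a training sample, so the symmetry of the samples
gives
\begin{equation}\label{eq:six}
\begin{aligned}
E[B_g]&=L_0+F_n(1)-F_n(0),\quad &
E[B_t]&=L_0+F_{n-1}(1+\beta)-F_{n-1}(\beta),\\
E[G_g]&=L_0+F_n'(0), & E[G_t]&=L_0+F_{n-1}'(\beta),\\
E[Y_g]&=-F_n''(0), & E[Y_t]&=-F_{n-1}''(\beta).
\end{aligned}
\end{equation}

\vskip3mm\noindent{\bf Definition}.
The {\it conditions of learnability} with index $1$ require that
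$F_n'(0)-F_{n-1}'(0)$ and $F_n''(0)-F_{n-1}''(0)$ be $o(1/n)$, and that
\begin{equation}\label{eq:third}
\sup_{0\le\alpha\le1+\beta}n|F_n'''(\alpha)|\to0.
\end{equation}

\begin{lemma}\label{lemma:red}
If eq.\eqref{eq:third} holds and
\begin{equation}\label{eq:slopes}
n(E[G_g]-L_0)\to\frac\lambda\beta+\nu,\qquad
n(E[G_t]-L_0)\to\frac\lambda\beta-\nu,
\end{equation}
then the universal law and the conditions of learnability with index $1$ hold.
\end{lemma}

\begin{proof}
By eq.\eqref{eq:six}, the limits in eq.\eqref{eq:slopes} are those of the
slopes $nF_n'(0)$ and $nF_n'(\beta)$. The mean value theorem gives
$\alpha_n\in(0,\beta)$ with $nF_n''(\alpha_n)\to-2\nu/\beta$. By
eq.\eqref{eq:third}, $nF_n''\to-2\nu/\beta$ uniformly on $[0,1+\beta]$. Hence
\[
n\{F_n(\alpha)-F_n(0)\}\to
\Bigl(\frac\lambda\beta+\nu\Bigr)\alpha-\frac\nu\beta\,\alpha^2
\]
on this interval, together with the first two derivatives. The same is true
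with $F_{n-1}$ in place of $F_n$, which proves learnability. Substitution into
eq.\eqref{eq:six} gives the universal law.
\end{proof}

\section{Renormalizable Case}\label{section:ren}

Let $D(p_0\|p_w)=\int p_0(x)f(x,w)dx$ and
$W_\epsilon=\{w\in W;\,D(p_0\|p_w)\le\epsilon\}$.

\vskip3mm\noindent{\bf Definition}.
The problem is {\it renormalizable} if, for some $A,\epsilon>0$, the inequality
$K(w)\ge A\,D(p_0\|p_w)$ holds on $W_\epsilon$.
\vskip3mm

The paper \cite{Source} assumes that $f$ is a function-valued analytic function
and leaves the technical setting to \cite{Cambridge2009,NN2010}. We make it
explicit, with $O\subset\RR^d$ an open set.

\begin{itemize}
\item[(A1)] $W=\{w\in O;\,\pi_1(w)\ge0,\dots,\pi_r(w)\ge0\}$ is compact and is
the closure of its interior, and $\varphi=\varphi_0\varphi_1$ on $W$. Here
$\varphi_0$ is continuous and positive, and $\varphi_1,\pi_1,\dots,\pi_r$ are
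analytic on $O$.
\item[(A2)] The map $w\mapsto f(\cdot,w)$ extends to an analytic map
$O\to L^4(q)$. The analytic function $\Phi=K\varphi_1\pi_1\cdots\pi_r$ does not
vanish identically on any component of $O$.
\item[(A3)] $W_\epsilon$ is a neighborhood of $W_0$ in $W$.
\end{itemize}

Apart from excluding identically zero functions, (A1) and (A2) are weaker than
conditions (A.1) and (A.2) of \cite{NN2010}, which ask for a smooth $\varphi_0$
and for $L^6(q)$. Condition (A3) is used tacitly in \cite{Source}, where the
inequality on $W_\epsilon$ is applied near every zero of $K$. It holds whenever
$D(p_0\|p_w)$ is continuous in $w$, and in particular when $q=p_0$.

\begin{theorem}
Assume {\rm(A1)--(A3)}. If the problem is renormalizable, then for every
$\beta>0$ the universal law and the conditions of learnability with index $1$
hold. The constant
\[
\lambda=\sup\Bigl\{z;\int_W K(w)^{-z}\varphi(w)dw<\infty\Bigr\}\in(0,\infty)
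\]
is the log canonical threshold, and $\nu\ge0$ is the singular fluctuation given
by eq.\eqref{eq:nu} below.
\end{theorem}

Firstly, we choose coordinates. We use the resolution theorem
\cite{Hironaka,Atiyah,BM} in the following form. After shrinking $O$ around
$W$, there are a $d$-dimensional real analytic manifold ${\cal M}$ and a proper
analytic map $g:{\cal M}\to O$ which is an isomorphism over $\{\Phi\ne0\}$.
Every point of ${\cal M}$ is the origin of coordinates in which $\Phi\circ g$
and $\det g'$ are monomials times nowhere vanishing analytic functions. By
unique factorization of convergent power series, each factor of $\Phi\circ g$
has this form too.

Cover the compact set $g^{-1}(W)$ by finitely many coordinate cubes
$(-\delta,\delta)^d$ centered at its points. Take them so small that these
forms hold on the closed cubes, and that the Taylor series of
$f(\cdot,g(\cdot))$ converges there absolutely in $L^4(q)$. Take a subordinate
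continuous partition of unity on $g^{-1}(W)$, each member of which is positive
at the center of its cube. On an open orthant of a cube the signs of the
$\pi_i\circ g$ are constant, so the orthant is mapped into $W$ or into its
complement. We keep the orthants of the first kind and parametrize their
closures by $(\pm\delta u_1^2,\dots,\pm\delta u_d^2)$, $u\in[0,1]^d$.

Let $U$ be the disjoint union of these copies of $[0,1]^d$. We again write $g$
for the map $U\to W$, and we write $K(u)$ for $K(g(u))$. The prior is the image
under $g$ of a measure $\rho$ on $U$, and on each cube of $U$
\begin{equation}\label{eq:nc}
K(u)=c(u)u^{2k},\qquad \rho(du)=b(u)u^h\,du.
\end{equation}
Here $k,h$ are multi-indices, $c>0$ and $b\ge0$ are continuous, and $b(0)>0$.
Some cube has $k\ne0$, because every neighborhood of $W_0$ has positive prior
probability. By eq.\eqref{eq:nc}, $\lambda$ is the least of the ratios
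$(h_j+1)/(2k_j)$ over all cubes and all $j$ with $k_j>0$, which is its
definition in \cite{Source}. Let $m$ be the largest number of indices $j$ that
attain $\lambda$ in one cube.

We denote by $\|\;\|$ the supremum norm on the space ${\cal C}(U)$ of
continuous functions and by $\|\;\|_4$ the $L^4$ norm. The letter $C$ stands
for constants independent of $n$ and of the samples.

\begin{lemma}\label{lemma:div}
There are $a_\ell\in L^4(q)$ and $e_\ell\in{\cal C}(U)$, with
$\sum_\ell\|a_\ell\|_4<\infty$ and $\|e_\ell\|\le1$, such that for every $u$
and $q$-almost every $x$
\[
f(x,g(u))=\sqrt{K(u)}\;a(x,u),\qquad
a(x,u)=\sum_{\ell=1}^\infty a_\ell(x)e_\ell(u).
\]
In particular, $\|a(x,\cdot)\|\le M(x)$, where $M=\sum_\ell|a_\ell|\in L^4(q)$.
\end{lemma}

\begin{proof}
On a cube we have $f(\cdot,g(u))=\sum_\gamma f_\gamma u^\gamma$ with
$\sum_\gamma\|f_\gamma\|_4<\infty$. Take $j$ with $k_j>0$, fix the other
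coordinates, and let $u_j\to0$ along a sequence. Then $g(u)$ tends to a point
of $W_0$, so it eventually lies in $W_\epsilon$. Since
$z+e^{-z}-1\ge e^{-1}\min(z^2,1)$ for all real $z$, and $\int p_0e^{-f}dx\le1$,
\[
e^{-1}\int p_0\min(f^2,1)\,dx\le D(p_0\|p_{g(u)})\le K(u)/A\le Cu_j^{2k_j}.
\]
By Fatou's lemma, $\liminf u_j^{-2k_j}\min(f^2,1)$ is finite $p_0$-almost
everywhere. It is then finite $q$-almost everywhere, because $L_0<\infty$
forces $p_0(X)>0$ almost surely. For $q$-almost every $x$, the values of $f$
along the sequence are given by an absolutely convergent power series in $u_j$,
whose coefficients of order less than $k_j$ must therefore vanish. The other
coordinates were arbitrary, so $f_\gamma=0$ whenever $\gamma_j<k_j$. We can
thus put
\[
a(x,u)=\sum_{\gamma\ge k}f_\gamma(x)\,c(u)^{-1/2}u^{\gamma-k}.
\]
The functions $c(u)^{-1/2}u^{\gamma-k}$ are uniformly bounded. Extend them by
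zero to the other cubes, normalize them, and enumerate the terms from all
cubes.
\end{proof}

By Fubini's theorem, this identity may be used inside integrals over $\rho$.
Writing $t=nK(u)$, we obtain
\begin{equation}\label{eq:std}
f(x,g(u))=\sqrt{t/n}\;a(x,u),\qquad nH_n(g(u))=t-\sqrt t\,\xi_n(u),
\end{equation}
where
\[
\xi_n=\sum_\ell S_{n,\ell}\,e_\ell,\qquad
S_{n,\ell}=\frac1{\sqrt n}\sum_{i=1}^n\{E_X[a_\ell(X)]-a_\ell(X_i)\}.
\]
Let $\xi=\sum_\ell S_\ell e_\ell$, where $(S_\ell)$ is a centered gaussian
sequence with the covariances of $(a_\ell(X))$. Computing fourth moments shows
that $\|S_{n,\ell}\|_4$ and $\|S_\ell\|_4$ are at most $3\|a_\ell\|_4$. Hence
the supremum norms of the tails of these series are small in $L^4$, uniformly
in $n$. Each partial sum of $\xi_n$ converges in law to that of $\xi$ by the
finite-dimensional central limit theorem. Testing against bounded Lipschitz
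functions, we conclude that
\begin{equation}\label{eq:clt}
\xi_n\to\xi\ \mbox{ in law in }{\cal C}(U),\qquad
\sup_nE[\|\xi_n\|^4]<\infty.
\end{equation}

Secondly, we study the posterior in a fixed field. The next two lemmas are
deterministic.

\begin{lemma}\label{lemma:scale}
There is a finite measure $\mu\ne0$ on $U$ with the following property. Let
$\Psi_n$ be continuous functions on $[0,\infty)\times U$ that converge to
$\Psi$ uniformly on compact sets, with $|\Psi_n(t,u)|\le Ce^{-\kappa t}$ for
some $\kappa>0$. Then
\[
\frac{n^\lambda}{(\log n)^{m-1}}\int\Psi_n(nK(u),u)\,\rho(du)\to
\int\!\!\int_0^\infty\Psi(t,u)\,t^{\lambda-1}dt\,\mu(du).
\]
\end{lemma}

\begin{proof}
A cube with $k=0$ makes an exponentially small contribution. On any other cube,
let $\lambda'$ be the least ratio $(h_j+1)/(2k_j)$, and number the coordinates
so that it is attained exactly for $j\le m'$. Let $v=(u_j)_{j>m'}$; powers of
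$v$ use the corresponding parts of $k$ and $h$. For $j\le m'$ substitute
$u_j^{2k_j}=e^{-y\theta_j}$, where $y>0$ and $\theta$ lies in the simplex
$\{\theta_j>0,\ \sum\theta_j=1\}$, a point of mass one if $m'=1$. Then
\[
\prod_{j\le m'}u_j^{h_j}du_j=J\,e^{-\lambda'y}y^{m'-1}dy\,d\theta,\qquad
J=\prod_{j\le m'}\frac1{2k_j}.
\]
Next replace $y$ by $\tau=nu^{2k}$, so that $y=\log(nv^{2k}/\tau)$. The
integral over the cube, multiplied by $n^{\lambda'}/(\log n)^{m'-1}$, is
exactly
\[
J\iiint_{y>0}\Psi_n(c(u)\tau,u)\,b(u)\Bigl(\frac y{\log n}\Bigr)^{m'-1}
\tau^{\lambda'-1}v^{h-2\lambda'k}\,d\tau\,d\theta\,dv .
\]
For fixed $(\tau,\theta,v)$ with all $v_j>0$, we have $y/\log n\to1$ and
$u\to(0,v)$. Moreover $y/\log n\le1+|\log\tau|$ for $n\ge3$, the function $c$
has a positive minimum, and every exponent of $v$ exceeds $-1$. So dominated
convergence applies. With $t=c(0,v)\tau$, the limit is the integral of
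$\Psi(t,(0,v))$ against the product of $t^{\lambda'-1}dt$ and
\[
\frac J{(m'-1)!}\;b(0,v)\,c(0,v)^{-\lambda'}v^{h-2\lambda'k}\,dv .
\]
This measure is finite, and it is nonzero since $b(0)>0$. Let $\mu$ be its sum
over the cubes with $(\lambda',m')=(\lambda,m)$. The other cubes are of smaller
order.
\end{proof}

For $\eta\in{\cal C}(U)$, let $\langle\;\rangle_{n,\eta}$ be the mean under the
probability measure proportional to
\[
e^{-\beta t+\beta\sqrt t\,\eta(u)}\rho(du),\qquad t=nK(u).
\]
By eq.\eqref{eq:std}, the posterior is the case $\eta=\xi_n$. Define
$\langle\;\rangle_{\infty,\eta}$ by the same weight, with $t>0$ a free variable
and with $t^{\lambda-1}dt\,\mu(du)$ in place of $\rho(du)$.

\begin{lemma}\label{lemma:mom}
There is a constant $C$ such that, for all $n\ge1$ and $\eta\in{\cal C}(U)$,
\begin{equation}\label{eq:mom}
\langle t^{3/2}\rangle_{n,\eta}\le C(1+\|\eta\|)^3.
\end{equation}
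If $\eta_n\to\eta$ and $\psi_n\to\psi$ in ${\cal C}(U)$, then
$\langle t^s\psi_n\rangle_{n,\eta_n}\to\langle t^s\psi\rangle_{\infty,\eta}$
for every $s\ge0$.
\end{lemma}

\begin{proof}
We have $|\sqrt t\,\eta(u)|\le t/4+\|\eta\|^2$. Hence Lemma \ref{lemma:scale}
applies to the numerator and the denominator of
$\langle t^s\psi_n\rangle_{n,\eta_n}$, which proves the second claim. The same
inequality gives
\[
\bigl\langle e^{\beta(t-4\|\eta\|^2)/2}\bigr\rangle_{n,\eta}\le
\frac{\int e^{-\beta nK/4}\,d\rho}{\int e^{-5\beta nK/4}\,d\rho}.
\]
The right hand side does not involve $\eta$, and it tends to $5^\lambda$ by
Lemma \ref{lemma:scale}. So every moment of $\max(t-4\|\eta\|^2,0)$ is bounded
uniformly in $n$ and $\eta$, and eq.\eqref{eq:mom} follows.
\end{proof}

Lastly, we verify the hypotheses of Lemma \ref{lemma:red}.

\begin{proof}[Proof of the Theorem]
We begin with the third derivative. By eq.\eqref{eq:std}, the weight in the
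definition of $F_n(\alpha)$ is that of $\langle\;\rangle_{n,\eta}$ for the
shifted field
\[
\eta=\xi_n-\frac{\alpha}{\beta\sqrt n}\,a(X,\cdot).
\]
Write $f=f(X,g(u))$ and $M=M(X)$. Then $F_n'''(\alpha)$ is the expectation of
the third central moment of $f$, so that
$|F_n'''(\alpha)|\le8E[\langle|f|^3\rangle_{n,\eta}]$. We use
$|f|\le M\sqrt{t/n}$, eq.\eqref{eq:mom}, and the trivial bound $t\le Cn$.
Uniformly in $0\le\alpha\le1+\beta$,
\begin{align*}
n\langle|f|^3\rangle_{n,\eta}
&\le\frac{CM^3}{\sqrt n}
\min\Bigl\{\Bigl(1+\|\xi_n\|+\frac M{\sqrt n}\Bigr)^3,\;n^{3/2}\Bigr\}\\
&\le\frac{CM^3(1+\|\xi_n\|)^3}{\sqrt n}
+C\min\Bigl\{\frac{M^6}{n^2},\;nM^3\Bigr\}.
\end{align*}
The first term has expectation $O(n^{-1/2})$, because $X$ and $\xi_n$ are
independent. The last minimum tends to zero, and it is at most $M^4$, as one
sees from the cases $M\le n$ and $M>n$. Dominated convergence proves
eq.\eqref{eq:third}.

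We turn to the slopes. By eq.\eqref{eq:std},
\[
n(E[G_g]-L_0)=E[\langle t\rangle_{n,\xi_n}],\qquad
n(E[G_t]-L_0)=E[\langle t-\sqrt t\,\xi_n\rangle_{n,\xi_n}].
\]
These numbers depend only on the law of $\xi_n$. By Skorokhod's theorem
\cite[Theorem 6.7]{Billingsley}, convergence in law in a separable metric space
can be realized as almost sure convergence, so we may suppose that
$\xi_n\to\xi$ almost surely. Both brackets then converge by Lemma
\ref{lemma:mom}. By eq.\eqref{eq:mom} and H\"older's inequality they are at
most $C(1+\|\xi_n\|)^2$ in absolute value. They are thus bounded in $L^2$ by
eq.\eqref{eq:clt}, and their expectations converge as well.

The function $t^\lambda e^{-\beta t+\beta\sqrt t\,\xi(u)}$ vanishes at $t=0$
and at $t=\infty$. Integrating its derivative in $t$ against $dt\,\mu(du)$
gives
\[
\langle t\rangle_{\infty,\xi}
=\frac\lambda\beta+\frac12\langle\sqrt t\,\xi\rangle_{\infty,\xi}.
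\]
Hence eq.\eqref{eq:slopes} holds with
$\nu=\frac12E_\xi[\langle\sqrt t\,\xi\rangle_{\infty,\xi}]$, where $E_\xi$ is
the expectation over $\xi$. Lemma \ref{lemma:red} now yields the universal law
and the conditions of learnability.

It remains to identify $\nu$. With $a=a(X,\cdot)$ independent of the fields,
\[
nE[Y_g]=E\bigl[\langle ta^2\rangle_{n,\xi_n}
-\langle\sqrt t\,a\rangle_{n,\xi_n}^2\bigr].
\]
The left hand side tends to $2\nu/\beta$ by the law just proved. The variable
on the right lies between $0$ and $CM^2(1+\|\xi_n\|)^2$, so it is bounded in
$L^2$ and we can pass to the limit as before. Therefore
\begin{equation}\label{eq:nu}
2\nu=\beta\,E_XE_\xi\bigl[\langle ta^2\rangle_{\infty,\xi}
-\langle\sqrt t\,a\rangle_{\infty,\xi}^2\bigr]\ge0,
\end{equation}
which is the formula that defines the singular fluctuation in \cite{Source}.
\end{proof}

\section{Discussion}\label{section:dis}

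We comment on three matters: the steps that have been removed, the origin of
those that remain, and the role of the renormalizable condition.

\subsection{Removed Steps}

Firstly, the moment bound of \cite[Lemma 6]{NN2010} is stated near $W_0$ and
involves derivatives of the field and of $a(x,u)$. It is accompanied by a
localization argument and by sixth moments of $\xi_n$ and $\nabla\xi_n$
\cite[Lemmas 3 and 5]{NN2010}. The bound \eqref{eq:mom} holds on the whole
parameter set and for every continuous field. Localization and gradient
estimates are therefore unnecessary, and one inequality gives both uniform
integrability and learnability.

Secondly, the law is obtained by passing to the limit in the two Gibbs losses
only. The Bayes losses and the functional variances are read off from the
parabola. In particular, the equality of the two expressions for $\nu$, which
\cite{Source} proves by gaussian partial integration, is here a corollary. Of
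the limit $\xi$, the derivation of the law uses only eq.\eqref{eq:clt}.

Thirdly, Lemma \ref{lemma:scale} needs no Mellin transform, Schwartz
distribution, or remainder estimate. Likewise eq.\eqref{eq:clt} needs no
empirical process theory, because the Taylor series already used in Lemma
\ref{lemma:div} reduces it to finite dimensions.

\subsection{Origin of the Remaining Steps}

The theorem, the generating function, the use of resolution, the standard form
\eqref{eq:std}, the limiting posterior, and the partial integration in $t$ are
due to Watanabe \cite{NC2001,Cambridge2009,NN2010,Source}. So is the idea of
combining the symmetry of the samples with a Taylor expansion in the weight of
one sample \cite{Source,CV}; see also \cite{CRC2018}. Kariya
\cite[Proposition 2]{Kariya} uses this idea to show that, in the realizable
case with $\beta=1$, the scaled variance is asymptotically independent of that
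weight. He takes the necessary limit and moment bound from Watanabe's theory,
whereas in Lemma \ref{lemma:red} the constancy serves to prove that limit.

The substitution in Lemma \ref{lemma:scale} is the gamma--Dirichlet
decomposition of \cite[Theorem 2.4]{BPP}. It is applied there to the marginal
likelihood on one cube, with a monomial prior and with all finite ratios
$(h_j+1)/(2k_j)$ equal. A standard form for misspecified models is also derived
from power series by Jin \cite[Theorem S.3]{Jin}. Proving a central limit
theorem by truncating a summable series is a standard device. Our contribution
is the use of the derivative-free bound \eqref{eq:mom} for shifted fields, and
the resulting reduction of the whole theorem to these elementary steps.

\subsection{Renormalizability}

The renormalizable condition enters only in Lemma \ref{lemma:div}. The
corresponding step in \cite{Source} uses a quadratic lower bound for
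$z+e^{-z}-1$, which fails for large $z$, and it controls $f$ under $p_0$ while
the samples follow $q$. Truncation and Fatou's lemma settle both points. The
order of vanishing of $f(x,g(u))$ is a pointwise property in $x$, so it passes
from $p_0$ to $q$ with no bound on $f$ or on $q/p_0$. If one assumes instead
that $E_X[f(X,w)^2]\le CK(w)$, the relatively finite variance condition of
\cite{CRC2018}, then Fatou's lemma applies directly under $q$ and the same
proof works without (A3).

\section{Conclusion}

We have proved the universal law and the conditions of learnability for
renormalizable problems, assuming four moments. After resolution of
singularities, one moment bound shows that the generating function is
asymptotically a parabola. Its slopes at $0$ and $\beta$ are
$(\lambda/\beta\pm\nu)/n$ to leading order, and they determine all six learning
curves.

\end{document}
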